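\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\up}{up}

\begin{document}
\title{A short proof of implicit learning from partial observations
in the sum-of-squares probability logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Juba showed that a semidefinite program built from partial examples can
answer queries about a distribution as though it had been told the
polynomial constraints that those examples usually witness. The existing
proofs convert a sum-of-squares refutation that uses such constraints into
a refutation of the program. We give a simpler proof that constructs no
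refutation. It follows the value of one polynomial, the combination of
moment constraints that occurs in the assumed refutation. This value is at
most $-1$ on every witnessed example and lies in a short interval on every
example, so its average is too negative for the program to be feasible. We
obtain the original degree, sample complexity and testability threshold,
and we need no bound on the rest of the refutation.
\end{abstract}

\section{Introduction}
Questions about a population must often be answered from records with
missing entries. Fitting a model of the whole distribution to such records
is hard, and a single question may depend on very little of that model.
\emph{Implicit learning} skips the model. The records go directly to a
reasoning algorithm, which must succeed whenever some knowledge that could
be checked on the records would have settled the question.

\citet[Theorem~9]{juba18} gave such a guarantee for reasoning about expected
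values in the sum-of-squares logic. With high probability, his algorithm
accepts a system of constraints that the distribution satisfies. It rejects
one that has a degree-$d$ refutation of ``na\"{\i}ve norm'' at most $S$,
even if that refutation uses further, unknown constraints, provided that
these are witnessed with probability $1-\frac1{2S}$. For $n$ attributes and
confidence $1-\delta$, it needs $O(S^2(d\log n+\log\frac1\delta))$ examples.

In this work we give a short proof of that theorem. Write the refutation as
$R+P=-1$, where $P$ is the part contributed by the given moment constraints.
A solution of the program assigns $P$ a value on each example, and the moment
constraints force the average value to be nearly nonnegative. On a witnessed
example, $R$ has a nonnegative value, so $P$ has value at most $-1$. {\em On
the other examples we do not use the refutation at all.} It is enough that
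any two values of $P$ differ by less than $S$, so that a fraction of about
$\frac1{2S}$ of the examples cannot make up the deficit. The only outside
result we use is Hoeffding's inequality.

\subsection{Relationship to Other Work}
The proof of \citet{juba18} builds a new refutation. It restricts the
assumed refutation to each example, averages the results, and rewrites each
kind of summand in terms of the program's constraints. The averaged moment
constraints are rebuilt from confidence intervals, leaving one family of
error terms. The learned summands are bounded separately on witnessed and
unwitnessed examples, leaving another. Finally the errors are totalled and
the derivation is rescaled. The closest later argument we know of is that of
\citet[Theorem~5]{gjns26}, for a relational version of the problem. It also
averages, substitutes, bounds the unwitnessed summands, and rescales.

Our proof replaces that construction with one chain of inequalities between
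numbers. The estimate of the learned summands on unwitnessed examples is
eliminated, which is why their size no longer matters
(Corollary~\ref{general}).

Several ingredients are borrowed. The acceptance half of the proof is
Juba's. So is the observation that witnessed inequalities follow from bounds
on monomials, which we prove in Lemma~\ref{witness}. Applying a proof to one
partial example at a time is the basic idea of \citet{juba13}. The view of
solutions to the relaxation of \citet{lasserre01} as ``pseudo-expectations''
is standard \citep{bbhksz12}. The quantity we call width is what
\citet{gjns26} take as their na\"{\i}ve norm.

The program printed by \citet{juba18} needs two small repairs: its
confidence intervals should be symmetric, and the bounds on monomials that
its analysis uses should all be listed. \citet{gjns26} adopt both
conventions, and so do we. We explain the need for them after the proof.
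Juba's simulation of treelike resolution is a separate result, which we do
not treat.

\section{The Sum-of-Squares Probability Logic}
There are $n$ attributes. A real attribute is represented by one variable,
with a known range $[L_i,B_i]$. We take $L_i<B_i$, since a constant attribute
can be substituted away. A propositional attribute is represented by two
variables $x_i,\bar x_i$, each with range $[0,1]$. The unknown distribution
$D$ is supported in the \emph{box} formed by these ranges. Let $L_\alpha$ and
$B_\alpha$ be the minimum and maximum of the monomial $x^\alpha$ on the box.
We fix a degree $d$ and let $N\le(2n+1)^d$ be the number of monomials of
degree at most $d$.

A \emph{system} consists of \emph{support constraints} $g_j\ge0$ and $h_k=0$,
and \emph{moment constraints} $\bbE[p_\ell]\ge0$ with $\deg p_\ell\le d$.
The distribution $D$ \emph{satisfies} it if the former hold almost surely and
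the latter hold for expectation under $D$. The support constraints of the
given system always include the axioms $x_i^2=x_i$, $\bar x_i^2=\bar x_i$ and
$x_i+\bar x_i=1$ for propositional attributes, and the \emph{range
constraints}
\[
x^\alpha-L_\alpha\ge0,\qquad B_\alpha-x^\alpha\ge0\qquad(\deg x^\alpha\le d).
\]
The range constraints hold throughout the box, so they assume nothing more
about $D$.

\subsection{Relaxations and Refutations}
The letter $\sigma$ always denotes a sum of squares of polynomials, and $u$
an arbitrary polynomial.

\begin{definition}
A degree-$d$ \emph{pseudo-expectation} for a set of support constraints is a
linear functional $E$ on the polynomials of degree at most $d$ such that
\[
E[1]=1,\qquad E[\sigma]\ge0,\qquad E[\sigma g_j]\ge0,\qquad E[uh_k]=0
\]
whenever the argument has degree at most $d$.
\end{definition}

In terms of the numbers $E[x^\alpha]$, these are the usual moment matrix and
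localizing matrix conditions of the degree-$d$ semidefinite relaxation. The
corresponding proofs are those of \citet{gv01}, extended by moment
constraints.

\begin{definition}
A degree-$d$ \emph{sum-of-squares refutation} of a system is a polynomial
identity
\begin{equation}\label{refutation}
\sigma_0+\sum_j\sigma_jg_j+\sum_ku_kh_k+\sum_\ell\lambda_\ell p_\ell=-1,
\end{equation}
where the $\lambda_\ell\ge0$ are constants and each summand has degree at
most $d$.
\end{definition}

\section{Implicit Learning From Partial Examples}
We first recall what partial examples can reveal about $D$. We then state the
algorithm and prove its guarantee.

\subsection{Masking and Testability}
We use the model of \citet{rubin76} and \citet{michael10}. A \emph{partial
example} $\rho$ is obtained by drawing a point from $D$, independently
drawing a mask from a process $M$, and applying the mask to the point. A mask
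is any function that replaces some coordinates by $*$, and its choice of
coordinates may depend on the point. We call these coordinates \emph{hidden}.
The \emph{partial evaluation} $q|_\rho$ of a polynomial $q$ is the polynomial
in the hidden variables obtained by substituting the observed values.

\begin{definition}
For an expression $q$ that is a sum of terms $cx^\alpha$, put
\[
\lo(q)=\sum\min\{cL_\alpha,cB_\alpha\},\qquad
\up(q)=\sum\max\{cL_\alpha,cB_\alpha\},
\]
summing over its terms. The \emph{na\"{\i}ve norm} of $q$ is
$\max\{\up(q),|\lo(q)|\}$, and its \emph{width} is
\[
w(q)=\up(q)-\lo(q)=\sum|c|\,(B_\alpha-L_\alpha).
\]
\end{definition}

Collecting like terms cannot decrease $\lo$, as the minimum of a sum is at
least the sum of the minima. The na\"{\i}ve norm of a refutation is that of
the left side of Equation~\ref{refutation}, with each summand multiplied out
but with no cancellation between summands. (After full cancellation, every
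refutation would have norm $1$.)

\begin{definition}
An inequality $g\ge0$ is \emph{witnessed} under $\rho$ if $\lo(g|_\rho)\ge0$.
An equality $h=0$ is witnessed if both $h\ge0$ and $-h\ge0$ are. A set of
constraints is \emph{$(1-\gamma)$-testable} under $M$ and $D$ if, with
probability at least $1-\gamma$ over $\rho$, all of them are witnessed.
\end{definition}

Juba computes this lower bound before collecting terms, so whatever is
witnessed in his sense is witnessed in ours. His proof also allows a testable
inequality to serve as a moment constraint. This needs no separate treatment,
because a constant multiplier $\lambda\ge0$ is a square.

\begin{lemma}\label{witness}
Let $E$ be a degree-$d$ pseudo-expectation, in the variables hidden by
$\rho$, for the partial evaluations of the given support constraints. Extend
it to all variables by $E[q]=E[q|_\rho]$. Then $E$ is a degree-$d$
pseudo-expectation for the given support constraints together with all
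constraints witnessed under $\rho$.
\end{lemma}

\begin{proof}
Partial evaluation preserves sums and products, hence sums of squares, and
does not raise degrees. This gives all the conditions except those for the
witnessed constraints.

Suppose that $g\ge0$ is witnessed, and write $g|_\rho=\sum c_\alpha x^\alpha$.
Then
\[
g|_\rho=\lo(g|_\rho)+\sum_{c_\alpha>0}c_\alpha(x^\alpha-L_\alpha)
+\sum_{c_\alpha<0}|c_\alpha|(B_\alpha-x^\alpha)
\]
is a nonnegative combination of $1$ and range constraints on hidden
variables, each of degree at most $\deg g$. Multiplying by $\sigma|_\rho$ and
applying $E$ gives $E[\sigma g]\ge0$ whenever $\deg(\sigma g)\le d$.

If $h=0$ is witnessed, then $h|_\rho$ vanishes on the whole box of the hidden
variables. It is therefore the zero polynomial, and $E[uh]=0$.
\end{proof}

\subsection{Deciding Queries With Implicit Learning}
The algorithm receives a system, a confidence parameter $\delta\in(0,1)$, and
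independent partial examples $\rho^{(1)},\ldots,\rho^{(m)}$. Put
\[
\epsilon=\sqrt{\frac{\ln(2N/\delta)}{2m}}.
\]
Its semidefinite program has one block for each example. The $i$th block asks
for a degree-$d$ pseudo-expectation $E_i$ for the given support constraints,
partially evaluated under $\rho^{(i)}$. We extend $E_i$ to all variables as
in Lemma~\ref{witness}. The program also has an unknown $e[x^\alpha]$ for
each monomial of degree at most $d$, and we extend $e$ linearly. It requires
$e[p_\ell]\ge0$ for each given moment constraint, and
\begin{equation}\label{empirical}
\Bigl|\,e[x^\alpha]-\frac1m\sum_{i=1}^mE_i[x^\alpha]\,\Bigr|
\le\epsilon\,(B_\alpha-L_\alpha)
\end{equation}
for each of these monomials. The algorithm accepts if the program is
feasible, and rejects otherwise. For fixed $d$, the size of the program is
polynomial in $n$, $m$ and the size of the system.

The analysis uses the following form of the inequality of
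\citet{hoeffding63}.

\begin{theorem}[Hoeffding's inequality]
Let $\bar X$ be the average of $m$ i.i.d.\ random variables with values in
$[a,b]$ and mean $\mu$, and let $\epsilon>0$. Each of the events
$\bar X-\mu>\epsilon(b-a)$ and $\mu-\bar X>\epsilon(b-a)$ has probability at
most $\exp(-2m\epsilon^2)$.
\end{theorem}

For our choice of $\epsilon$, this bound is $\delta/(2N)$.

\begin{theorem}[\citealp{juba18}]\label{main}
Let $m\ge8S^2\ln(2N/\delta)$, a threshold that is
$O(S^2(d\log n+\log\frac1\delta))$. With probability at least $1-\delta$:
\begin{itemize}
\item The algorithm accepts if $D$ satisfies the given system.
\item The algorithm rejects if the given system, extended by some set of
constraints that is $(1-\frac1{2S})$-testable under $M$ and $D$, has a
degree-$d$ sum-of-squares refutation of na\"{\i}ve norm at most $S$.
\end{itemize}
\end{theorem}
\noindent
The original statement also assumes $B_\alpha-L_\alpha\le S$ for every
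monomial, which we do not need.

\begin{proof}
In the first case, let $e$ be expectation under $D$, and let $E_i$ be
evaluation at the point that was masked to give $\rho^{(i)}$. These satisfy
the moment constraints and, almost surely, the blocks. By Hoeffding's
inequality, each of the $N$ constraints \eqref{empirical} fails with
probability at most $\delta/N$. So the program is feasible with probability
at least $1-\delta$.

In the second case, write the refutation as $R+P=-1$, where
$P=\sum_\ell\lambda_\ell p_\ell$ comes from the given moment constraints and
$R$ is everything else. Collect like terms within $R$ and within $P$. As
$R=-1-P$, the bound on the norm gives
\[
-S\le\lo(R)+\lo(P)=-1-\up(P)+\lo(P)=-1-w(P).
\]
Thus $w(P)<S$ and $S\ge1$.

Call an example \emph{good} if it witnesses all of the testable constraints,
and let $\hat\gamma$ be the fraction of examples that are not good. By
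Hoeffding's inequality, $\hat\gamma\le\frac1{2S}+\epsilon$ with probability
at least $1-\delta$. Assume that this holds. Since $\epsilon\le\frac1{4S}$,
we have $\hat\gamma+\epsilon\le\frac1S\le1$. In particular, some example is
good.

Suppose that the program has a solution $e,E_1,\ldots,E_m$. On a good
example, Lemma~\ref{witness} gives $E_i[R]\ge0$, and so $E_i[P]\le-1$. On
every example, the range constraints put $E_i[P]$ in the interval
$[\lo(P),\up(P)]$. This interval has length $w(P)$ and contains the value of
a good example, so $E_i[P]\le-1+w(P)$ for all $i$. Using in turn the moment
constraints, the constraints \eqref{empirical} term by term, and these two
bounds on $E_i[P]$, we get
\begin{equation}\label{chain}
0\;\le\;e[P]\;\le\;\frac1m\sum_{i=1}^mE_i[P]+\epsilon\,w(P)
\;\le\;-1+(\hat\gamma+\epsilon)\,w(P).
\end{equation}
The right side is at most $-1+w(P)/S<0$. Hence there is no solution, and the
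algorithm rejects.
\end{proof}

Inequality~\eqref{chain} needs only the existence of a good example. The same
proof therefore applies to any level of testability, with no bound on the
summands of $R$.

\begin{corollary}\label{general}
Suppose that the given system, extended by a $(1-\gamma)$-testable set of
constraints, has a degree-$d$ refutation to which the given moment
constraints contribute $P$. If $\gamma+\epsilon<1$ and
$(\gamma+2\epsilon)\,w(P)<1$, then the algorithm rejects with probability at
least $1-\delta$.
\end{corollary}

\begin{proof}
With probability at least $1-\delta$ we have
$\hat\gamma\le\gamma+\epsilon<1$. A solution would then satisfy
\eqref{chain}, whose right side is negative.
\end{proof}

So for $\gamma<1$ and enough examples, $\gamma\,w(P)<1$ suffices. This
threshold is sharp. Let $x$ be a fully observed propositional attribute with
mean $\gamma\in(0,1)$. The constraint $\bbE[x-\gamma]\ge0$ is true and must
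be accepted. But $-x\ge0$ is $(1-\gamma)$-testable, and
$\frac1\gamma(-x)+\frac1\gamma(x-\gamma)=-1$ is a refutation with
$\gamma\,w(P)=1$.

\paragraph{The two repairs.}
First, \citet{juba18} prints a lower margin proportional to $L_\alpha$ and an
upper margin proportional to $B_\alpha$, where \eqref{empirical} has
$B_\alpha-L_\alpha$ on both sides. For a propositional attribute, the lower
margin is then zero. The true claim $\bbE[x]\le\frac12$ about a fully
observed fair coin would be rejected at least half the time for every odd
$m$. Our margin is the one that Hoeffding's inequality supplies, counting
both tails for each of the $N$ monomials.

Second, Juba lists some of the range constraints and treats the others as
consequences. In a fixed degree, range constraints need not be derivable.
Take $d=2$ and two propositional attributes that are always hidden. The
inequality $x_1x_2\ge0$ is always witnessed, and it refutes
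$\bbE[-8x_1x_2-1]\ge0$. Yet the values $E[x_1]=E[x_2]=\frac14$ and
$E[x_1x_2]=-\frac18$ meet this moment constraint. They also define a
degree-$2$ pseudo-expectation for the propositional axioms, because the
covariance matrix
$\frac3{16}\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)$ is
positive semidefinite. A program that left $x_1x_2\ge0$ to be derived would
therefore accept. Neither repair restricts the distribution, the masking
process or the query.

\section{Directions for Future Work}
Like the original, Theorem~\ref{main} concerns exact feasibility.
Corollary~\ref{general} allows arbitrarily large coefficients in $R$, and
these could magnify the errors of a numerical solver. It would be useful to
know when that extra generality survives finite precision. It is also natural
to ask whether following $P$ alone would shorten the analysis of the
relational algorithm of \citet{gjns26}, which estimates each monomial
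separately and has its own notion of testability for moment constraints.

\end{document}
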